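# Density Estimation on the Rotation Group beyond Zonal Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare density estimators on SO(3) with the best kernel density estimator for the true density, where the kernel need not be zonal. We construct an estimator without tuning parameters that shrinks the singular values of the empirical Fourier matrices. Uniformly over densities of bounded $L^2$ norm, and up to an additive term $O(1/N)$, its mean integrated squared error is at most $1+\varepsilon$ times that of the best zonal kernel and at most $7+\varepsilon$ times that of the best of all kernels. The second factor drops to $9/4+\varepsilon$ for densities sufficiently close to uniform in $L^2$, and for densities whose Fourier matrices of degree $\ell$ have rank $o(\ell)$. In both cases $9/4$ is optimal among all estimators. On Sobolev balls the estimator retains Hielscher's optimal constant, and it improves the rate $N^{-2s/(2s+3)}$ to $N^{-2s/(2s+2)}$ if the Fourier matrices have bounded rank.

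## 1 Introduction

Orientation densities of polycrystals are commonly estimated by smoothing a sample of rotations with a kernel. The kernel is usually zonal, so it smooths equally in all directions. This can be wasteful. A fibre texture, for instance, is constant along a family of circles in SO(3), and a good kernel would average along these circles. In this paper we ask how much of the advantage of such kernels can be obtained without knowing the density.

Let $X_1,\dots,X_N$ be independent with density $f\in L^2(\mathrm{SO}(3))$ with respect to the Haar probability measure $\lambda$. For any $\psi\in L^2(\mathrm{SO}(3))$ put
$$f^*_\psi(x)=\frac1N\sum_{j=1}^N\psi(X_j^{-1}x),\qquad \mathrm{MISE}(f^*_\psi)=\mathbb E\|f^*_\psi-f\|_2^2 .$$
We consider the two benchmarks
$$O_N^{\rm zon}(f)=\inf_{\psi\text{ zonal}}\mathrm{MISE}(f^*_\psi),\qquad O_N(f)=\inf_{\psi}\mathrm{MISE}(f^*_\psi).$$
In both, the kernel may depend on $f$, as in Watson and Leadbetter [26].

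Convergence rates on manifolds go back to Hendriks [11] and Pelletier [20]. Hielscher [12, Theorem 11] (see also [13]) showed that a Jackson type kernel minimizes the asymptotic MISE among zonal kernels. If the Sobolev semi-norm satisfies $\|f\|_{2,s}\le R$, this kernel, tuned to $s$ and $R$, has MISE at most
$$(A_s+o(1))\,R^{\frac6{2s+3}}N^{-\frac{2s}{2s+3}},\qquad A_s=\tfrac13(2s+3)^{\frac3{2s+3}}\Big(\frac{4s}{s+3}\Big)^{\frac{2s}{2s+3}}.\tag{1}$$
This is a constant of Pinsker's type [22]. Sharp adaptation on manifolds is studied by Kim, Koo and Luo [14]. On the line, Rigollet [23] and Efromovich [8] proved sharp oracle inequalities for blockwise shrinkage. Recently, Klopp and Noskov [15] proved an oracle inequality for thresholding whole Laplace eigenspaces, which covers SO(3). All these methods multiply each empirical harmonic component by a scalar. On SO(3) their natural benchmark is therefore $O_N^{\rm zon}(f)$, which can exceed $O_N(f)$ by a power of $N$.

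We construct one estimator $\tilde f$ and prove in Theorem 9 that, for every $\varepsilon>0$ and all densities with $\|f\|_2\le B$,
$$\mathrm{MISE}(\tilde f)\le\min\big\{(1+\varepsilon)\,O_N^{\rm zon}(f),\ (7+\varepsilon)\,O_N(f)\big\}+\frac{C(\varepsilon,B)}N .$$
The first bound is in the tradition of blockwise shrinkage and shows that nothing is lost against (1). The comparison with $O_N(f)$ is the new point. If $\|f-1\|_2$ is small enough, or if the Fourier matrices of $f$ have rank $o(\ell)$, we obtain
$$\mathrm{MISE}(\tilde f)\le\Big(\frac94+\varepsilon\Big)O_N(f)+\frac CN .$$
Theorem 10 shows that no estimator can replace $9/4$ by a smaller number. Without either restriction the best constant lies in $[9/4,7]$, and we do not determine it.

In Theorem 11 we return to Sobolev balls. There $\tilde f$ satisfies (1) for all $s$ and $R$ simultaneously. If the Fourier matrices also have rank at most $k$, as for a superposition of $k$ fibre textures with unknown axes, then
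$$\mathrm{MISE}(\tilde f)\le(s+1+o(1))\,R^{\frac2{s+1}}\Big(\frac{2k}{(s+2)N}\Big)^{\frac s{s+1}} .$$

The proofs treat each Fourier matrix as a matrix denoising problem, and several ingredients come from that literature. The soft thresholding argument of Lemma 4 follows [16]; see also [7]. The optimal shrinker for a fixed number of spikes in white noise is due to Shabalin and Nobel [24] and Gavish and Donoho [9], and rests on [3]. The shrinker for large rank and its risk appear in [6, 18]. Re-estimating a spectrum on held-out data is an idea of [1, 17], and Matsuda [19] uses singular value shrinkage for adaptation in a Gaussian sequence model.

Two difficulties remain in our setting. The noise has dependent entries with a covariance that depends on $f$, and the bounds must be uniform over all ranks and signal sizes. We handle the first with the matrix concentration theory of [2, 5]. For the second we prove an area formula (Lemma 6), which shows that for white noise the optimal risk at large rank is at most the sum of the rank one risks. We are not aware of an earlier occurrence of this formula.

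## 2 Harmonic Analysis on the Rotation Group

All functions on SO(3) are real. For matrices, $\langle A,A'\rangle=\operatorname{tr}A^TA'$, $|A|$ is the Frobenius norm, and $\|A\|$ is the operator norm.

### 2.1 Harmonic Functions

We always write $n=2\ell+1$. Let $D_\ell\colon\mathrm{SO}(3)\to\mathrm O(n)$ be the real form of the Wigner matrix of degree $\ell$, and let $F_\ell=\int fD_\ell\,d\lambda$ be the *Fourier matrix* of $f$. Schur orthogonality and the Peter–Weyl theorem give
$$\int\langle A,D_\ell\rangle\langle A',D_\ell\rangle\,d\lambda=\frac{\langle A,A'\rangle}n,\qquad f=\sum_{\ell\ge0}n\langle F_\ell,D_\ell\rangle,\qquad\|f\|_2^2=\sum_{\ell\ge0}n|F_\ell|^2 .$$
The semi-norm of [12] is $\|f\|_{2,s}^2=\sum_{\ell\ge1}\ell^s(\ell+1)^s\,n|F_\ell|^2$.

Sogge's inequality [25] states that $\|h\|_4\le Cj^{1/4}\|h\|_2$ for spherical harmonics $h$ of degree $j\geq1$ on $\mathbb S^3$. The function $\langle A,D_\ell\rangle$ lifts to such a harmonic of degree $2\ell$. Hence, by Cauchy–Schwarz,
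$$\int f\,\langle A,D_\ell\rangle^2\,d\lambda\le C\|f\|_2\,n^{-1/2}|A|^2.\tag{2}$$

### 2.2 Kernel Functions

For an $n\times n$ matrix $M$ with singular values $a_1\ge\dots\ge a_n$ define
$$e(M)=\sum_i\frac{a_i^2}{1+a_i^2},\qquad\bar e(M)=\frac{n|M|^2}{n+|M|^2},\qquad r(M)=\sum_ir(a_i),$$
where
$$r(a)=\begin{cases}a^2,&|a|\le1,\\2-a^{-2},&|a|>1.\end{cases}$$
We think of $e(M)$ as an effective rank. All three quantities are monotone in the singular values, and $e(M)\le\bar e(M)$ by concavity. For $a\ge1$ we have $r(a)(1+a^{-2})=2+a^{-2}-a^{-4}$, which is largest at $a^2=2$. This gives
$$e(M)\le r(M)\le\tfrac94e(M).\tag{3}$$

**Lemma 1.** *For every density $f\in L^2(\mathrm{SO}(3))$,*
$$0\le\sum_{\ell\ge1}n\,e(\sqrt NF_\ell)-NO_N(f)\le\|f\|_2^2,\qquad0\le\sum_{\ell\ge1}n\,\bar e(\sqrt NF_\ell)-NO^{\rm zon}_N(f)\le\|f\|_2^2 .$$

*Proof.* If $\psi$ has Fourier matrices $\Psi_\ell$, then $f_\psi^*$ has Fourier matrices $N^{-1}\sum_jD_\ell(X_j)\Psi_\ell$. Therefore
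$$\mathrm{MISE}(f_\psi^*)=\sum_\ell n\Big(|F_\ell(\Psi_\ell-I)|^2+\frac1N\operatorname{tr}\Psi_\ell^T(I-F_\ell^TF_\ell)\Psi_\ell\Big).$$
Diagonalize $F_\ell^TF_\ell$ and minimize over each row of $\Psi_\ell$. A singular value $\sigma$ of $F_\ell$ then contributes $nN^{-1}\phi(N\sigma^2,1-\sigma^2)$, where $\phi(x,y)=xy/(x+y)$. The degree $\ell=0$ contributes nothing. Since $0\le\partial_y\phi\le1$, the first claim follows. For zonal $\psi$ the matrices $\Psi_\ell$ are scalar, and the same computation applies with every $\sigma^2$ replaced by $|F_\ell|^2/n$. □

### 2.3 Empirical Fourier Matrices

Here and in Section 3 we fix $\ell\ge1$, a density with $\|f\|_2\le B$, and a sample size $m\ge\sqrt n/3$. We drop the index $\ell$ and put
$$W=m^{-1/2}\sum_{j=1}^m(D(X_j)-F),\qquad\gamma=n^{-1/16},\qquad\mathcal E=\{\|W\|\le2+\gamma\}.$$
Constants $C$ may depend on $B$ and on fixed auxiliary quantities, but never on $n$, $m$, $f$ or the matrix $M$ below. Since $D(x)$ is orthogonal,
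$$\mathbb EW=0,\qquad\mathbb EWW^T=I-FF^T,\qquad\mathbb EW^TW=I-F^TF,\qquad\|F\|^2\le B^2/n.\tag{4}$$
We write $\check A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ and $S=\check W$. The eigenvalues of $\check A$ are the singular values of $A$ and their negatives.

We use two published results. Let $S$ be any sum of independent centered symmetric $d\times d$ matrices of norm at most $\varrho$. Put $\mathcal S(K)=\mathbb E\,SKS$ and assume $\|\mathcal S(I)\|\le1$. Let $v^2$ be the operator norm of the covariance matrix of the entries of $S$. By [5, Section 2.3.2], for $t\ge0$,
$$\mathbb P\Big(\|S\|\ge2+C\big(v^{1/2}\log^{3/4}d+vt^{1/2}+\varrho^{1/3}t^{2/3}+\varrho t\big)\Big)\le2de^{-t}.\tag{5}$$
Next, let $A$ be deterministic and symmetric, and let $\operatorname{Im}z\ge4$. The resolvent universality theorem of [5, Section 2.2.2] and [2, Theorem 2.8] give
$$\|\mathbb E(z-A-S)^{-1}-\mathcal G\|\le C(v^2+\varrho+\varrho^3\log d).\tag{6}$$
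Here $\mathcal G$ is the Stieltjes transform of the associated free model. It satisfies $\|\mathcal G\|\le1/4$ and $\mathcal G=(z-A-\mathcal S(\mathcal G))^{-1}$; see [10]. For Gaussian $S$, (6) holds with $\varrho=0$.

For our $S$ we have $d=2n$ and $\varrho\le2m^{-1/2}\le Cn^{-1/4}$. By (2), also $v\le Cn^{-1/4}$.

**Lemma 2.** *We have $\mathbb P(\mathcal E^c)\le Cn^{-10}$ and $\mathbb E|W|^4\le Cn^2$.*

*Proof.* Take $t=11\log n$ in (5). For the second claim, expanding the fourth power gives $\mathbb E|W|^4\le3n^2+16n^2/m$. □

**Lemma 3.** *Fix $z$ with $\operatorname{Im}z\ge4$. Let $M$ be a deterministic real $n\times n$ matrix, let $\operatorname{Im}w\le0$ and $|w|\le1/4$, and put $G_w=(z-w-\check M)^{-1}$. Then*
$$\|\mathbb E(z-\check M-S)^{-1}-G_w\|\le C\Big(\Big|w-\frac{\operatorname{tr}G_w}{2n}\Big|+\|f-1\|_2\sqrt{\frac{e(M)}n}+n^{-1/4}\Big).$$

*Proof.* The map $\mathcal S$ is completely positive with $\|\mathcal S(I)\|\le1$, so it is a contraction. From $\mathcal G-G_w=\mathcal G(\mathcal S(\mathcal G)-w)G_w$ we get
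$$\|\mathcal G-G_w\|\le\tfrac1{15}\|\mathcal S(G_w)-w\|.$$
By (6) it remains to bound the right-hand side. Put $K=G_w-(z-w)^{-1}I$. Since $\check D^2=I$ and $\int(f-1)\,d\lambda=0$,
$$\mathcal S(G_w)=\int\check DG_w\check D\,d\lambda+\int(f-1)\check DK\check D\,d\lambda-\check FG_w\check F .$$
The two diagonal blocks of $G_w$ have equal traces. By Schur orthogonality, the first term is therefore $(2n)^{-1}(\operatorname{tr}G_w)I$ plus off-diagonal blocks of norm at most $1/n$. The last term has norm at most $B^2/n$.

For a unit vector $\xi$, Schur orthogonality also gives $\int|K\check D\xi|^2d\lambda\le2|K|^2/n$. The eigenvalues of $K$ show that $|K|^2\le Ce(M)$. Cauchy–Schwarz now bounds the norm of the middle term by $C\|f-1\|_2\sqrt{e(M)/n}$. □

We shall pass from resolvents to other functions as follows. The functions $x\mapsto(z-x)^{-1}$ with $|\operatorname{Im}z|\ge4$ span a dense subspace of $C_0(\mathbb R)$. Indeed, a finite measure annihilating them has a Cauchy transform that vanishes off $\mathbb R$, and so it is zero.

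## 3 Singular Value Shrinkage

Let $M$ be a deterministic real $n\times n$ matrix, and let $Y=M+W=\sum_iy_iu_iv_i^T$ be a measurably chosen singular value decomposition. Put
$$d_i=u_i^TMv_i,\qquad J=\{i:y_i>2+2\gamma\},\qquad\Lambda=|M|^2-\sum_{i=1}^nd_i^2,\qquad\Lambda_J=|M|^2-\sum_{i\in J}d_i^2 .$$
Thus $\Lambda$ and $\Lambda_J$ are the squared distances from $M$ to the spans of the corresponding matrices $u_iv_i^T$.

For an odd function $\eta$ write $\eta(Y)=\sum_i\eta(y_i)u_iv_i^T$. Its dilation is $\eta(\check Y)$. We have $\Lambda\le|\eta(Y)-M|^2$, and the same bound holds for $\Lambda_J$ if $\eta$ vanishes on $[0,2+2\gamma]$. Hard thresholding gives $\Lambda_J\le(|W|+4\sqrt n)^2$. By Lemma 2,
$$\mathbb E\Lambda_J^2\le Cn^2,\qquad\mathbb E\Lambda_J1_{\mathcal E^c}\le Cn^{-3}.\tag{7}$$

### 3.1 Arbitrary Densities

**Lemma 4.** *With $\kappa=2+2\gamma$ we have $\mathbb E\Lambda_J\le(3+\kappa^2)\,e(M)+Cn^{-3}$.*

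*Proof.* Let $T$ be obtained from $Y$ by soft thresholding the singular values at $\kappa$. Then $Y-T$ is a subgradient at $T$ of $\kappa$ times the nuclear norm.

Let $M'$ be the part of $M$ formed by the $k$ singular values with $a_i^2>2+\kappa^2$, and let the columns of $U,V$ be its singular vectors. On $\mathcal E$, the matrix
$$Z=\kappa UV^T+(I-UU^T)W(I-VV^T)$$
is a subgradient of the same function at $M'$. Monotonicity of subgradients gives
$$\langle T-M',T-M\rangle\le\langle T-M',W-Z\rangle\le\tfrac12|T-M'|^2+\tfrac12|W-Z|^2 .$$
Equivalently, $|T-M|^2\le|M-M'|^2+|W-Z|^2$. By (4), $\mathbb E|W-Z|^2\le(2+\kappa^2)k$. Hence
$$\mathbb E\Lambda_J1_{\mathcal E}\le\sum_i\min(a_i^2,2+\kappa^2).$$
The claim follows from (7) and the inequality $\min(x,c)\le(1+c)x/(1+x)$. □

### 3.2 Small Effective Rank

Let $w_0(z)$ be the Cauchy transform of the semicircle law on $[-2,2]$, so that $w_0=(z-w_0)^{-1}$. For $b\in\mathbb R$ let $\nu_b$ be the probability measure with Cauchy transform $(z-w_0(z)-b)^{-1}$. It has mean $b$ and variance $1$. It is absolutely continuous on $[-2,2]$. Outside this interval it vanishes if $|b|\le1$, and consists of one atom of mass $1-b^{-2}$ at $b+1/b$ if $|b|>1$.

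**Lemma 5.** *For $\varepsilon>0$ there are $\delta_1>0$ and $n_0$, depending only on $\varepsilon$ and $B$, such that $n\ge n_0$ and $e(M)\le\delta_1n$ imply*
$$\mathbb E\Lambda_J\le r(M)+\varepsilon e(M)+Cn^{-3}.$$

*Proof.* Choose $\beta\in(0,1)$ and a smooth odd function $\eta$ such that

- $\eta$ vanishes on $[0,2+\beta]$;
- $g(x)=x-\eta(x)$ has compact support;
- $|\eta(y)-\sqrt{y^2-4}|^2\le\varepsilon/8$ for $y\ge2$.

Put $q(a)=a^2$ for $0\le a\le1$, and for $a>1$ put
$$q(a)=a^2-2(a-a^{-1})\eta(a+a^{-1})+\eta(a+a^{-1})^2=r(a)+\big(\eta(a+a^{-1})-(a-a^{-1})\big)^2 .$$
Then $\sum_iq(a_i)\le r(M)+\frac\varepsilon4e(M)$. Let $n$ be so large that $2\gamma\le\beta$.

*Step 1: small singular values.* For $\alpha<\beta/2$ write $M=M_0+M_1$, where $M_1$ contains the singular values above $\alpha$. Let $M_2$ contain those above $\beta/2$, and let $k_2\le Ce(M)$ be its rank. Put $T=\eta(Y)$ and $T_1=\eta(M_1+W)$.

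On $\mathcal E$, Weyl's inequality shows that $T$ and $T_1$ have rank at most $k_2$. Since $T-M=W-g(Y)$, and similarly for $T_1$, each of $T,T_1$ is within operator distance $C$ of both $M_1$ and $M_2$. Smooth compactly supported functions are operator Lipschitz, so $\|T-T_1\|\le C\alpha$. These constants do not depend on $\alpha$. As $M_0$ is orthogonal to $M_1$ and $M_2$,
$$|T-M|^2-|T_1-M_1|^2-|M_0|^2=\langle T-T_1,T+T_1-2M_1\rangle-2\langle T-M_2,M_0\rangle\le C\alpha k_2 .$$
Fix $\alpha$ so that the right-hand side is at most $\frac\varepsilon4e(M)$. Note that $|M_0|^2=\sum_{a_i\le\alpha}q(a_i)$.

*Step 2: the remaining singular values.* The rank $k$ of $M_1$ is at most $(1+\alpha^{-2})e(M)$. Below, $o(1)$ refers to $n\to\infty$ and $k/n\to0$, uniformly in everything else.

Put $H_t=S+t\check M_1$ and $\Theta(x)=\eta(x)^2-x^2=g(x)^2-2xg(x)$. Expanding the square gives
$$2|T_1-M_1|^2=|S-g(H_1)|^2=\operatorname{tr}\eta(S)^2+\operatorname{tr}\Theta(H_1)-\operatorname{tr}\Theta(H_0)+2\operatorname{tr}\check M_1g(H_1).$$
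The first term on the right vanishes on $\mathcal E$ and has expectation at most $Cn^{-3}$. The other terms add up to
$$\sum_\xi\Big(\int_0^1b_\xi\,\xi^T\Theta'(H_t)\xi\,dt+2b_\xi\,\xi^Tg(H_1)\xi\Big),\tag{8}$$
where $\xi$ runs through $2k$ orthonormal eigenvectors of $\check M_1$ with eigenvalues $b_\xi\ne0$.

Apply Lemma 3 to $tM_1$ with $w=w_0(z)$. Here $|w-\operatorname{tr}G_w/2n|\le Ck/n$ and $e(tM_1)\le k$. For $\varphi\in\{\Theta',g\}$ we conclude that
$$\mathbb E\,\xi^T\varphi(H_t)\xi=\int\varphi\,d\nu_{tb_\xi}+o(1),$$
uniformly in $\xi$ and $t\in[0,1]$.

Moreover, $(H_t-tb_\xi)\xi=S\xi$ and $\mathbb E|S\xi|^2\le1$. Since $\varphi$ has compact support, Chebyshev's inequality bounds both the expectation and the integral in absolute value by $C/(1+t^2b_\xi^2)$. We may therefore substitute $b=tb_\xi$ and use dominated convergence, uniformly in $b_\xi$. With $a=|b_\xi|$, each summand of (8) has expectation
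$$\int_0^a\!\int\Theta'\,d\nu_b\,db+2a\int g\,d\nu_a+o(1).$$

For $b\le1$ the inner integral equals $-2b$. For $b>1$ it equals $\frac d{db}\eta(b+b^{-1})^2-2b$, because the mass of the atom is the derivative of its position. Also, $\int g\,d\nu_a$ equals $a$ for $a\le1$, and $a-(1-a^{-2})\eta(a+a^{-1})$ for $a>1$. The displayed expression is thus $q(a)+o(1)$. We obtain
$$\mathbb E|T_1-M_1|^2\le\sum_{a_i>\alpha}q(a_i)+o(1)\,k+Cn^{-3}.$$
Together with Step 1 and (7), this proves the lemma. □

### 3.3 Nearly Uniform Densities

Let $\mu$ be a positive measure on $\mathbb R$ of mass $\theta\in(0,1]$. Put
$$G_\mu(\omega)=\int\frac{d\mu(a)}{\omega-a},\qquad p(u,y)=\int\frac{d\mu(a)}{(u-a)^2+y^2},\qquad v(u)=\inf\{y>0:p(u,y)\le1\}.$$
We use Biane's description [4] of the free convolution of $\mu/\theta$ with the semicircle law of variance $\theta$. Let $\rho$ be $\theta$ times its density, and let $G$ be the Cauchy transform of $\rho$. Then:

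- $G(z)=G_\mu(z-G(z))$ in the upper half plane;
- $G$ is bounded and extends continuously to $\mathbb R$, where $\operatorname{Im}G=-\pi\rho$;
- $v$ is continuous, $x(u)=u+\operatorname{Re}G_\mu(u+iv(u))$ is an increasing homeomorphism of $\mathbb R$, and $\pi\rho(x(u))=v(u)$.

**Lemma 6.** *We have*
$$4\int(\operatorname{Re}G)^2\rho\,dx=\frac8\pi\int_{\mathbb R}\int_0^\infty y^2\,(p(u,y)-1)_+\,dy\,du\ \ge\ \int(2-r)\,d\mu-1 .$$

*Proof.* Since $G\in H^2\cap H^\infty$, we have $\int G^3dx=0$. Taking imaginary parts shows that the left-hand side equals $\frac4{3\pi}\int v^3\,dx(u)$.

Write $\omega+G_\mu(\omega)=U+iV$ for $\omega=u+iy$, so that $V=y(1-p)$. On each component of $\{v>0\}$, the implicit function theorem shows that $v$ and $x$ are smooth. There we have $V(u,v(u))=0$ and $U(u,v(u))=x(u)$. Put
$$Q(u)=\int_0^{v(u)}3y^2\big(U(u,y)-x(u)\big)\,dy .$$
The bounds $|G_\mu|\le1/y$ and $|G_\mu'|\le1/y^2$ justify differentiation under the integral and integration by parts. Using $\partial_uU=\partial_yV$, we find
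$$Q'(u)=\int_0^{v}3y^2\,\partial_yV\,dy-v^3x'=6\int_0^vy^2(p-1)\,dy-v^3x' .$$
Moreover $|Q|\le3v^2$, and $v\to0$ at both ends of the component, whether they are finite or not. Integrating over all components proves the identity, since $p(u,y)>1$ exactly when $y<v(u)$.

For the inequality, restrict the double integral to the upper half $\mathbb D_+$ of the unit disc and drop the positive part. We have $\frac8\pi\int_{\mathbb D_+}y^2=1$. In polar coordinates, the formula
$$\int_0^\pi\frac{\sin^2\phi\,d\phi}{t^2+a^2-2ta\cos\phi}=\frac\pi{2\max(t,|a|)^2}$$
yields
$$\frac8\pi\int_{\mathbb D_+}\frac{y^2\,du\,dy}{(u-a)^2+y^2}=4\int_0^1\frac{t^3\,dt}{\max(t,|a|)^2}=2-r(a).$$
Integration with respect to $\mu$ completes the proof. □

**Lemma 7.** *For $\varepsilon>0$ there are $\delta_2>0$ and $n_0$ such that $n\ge n_0$ and $\|f-1\|_2\le\delta_2$ imply $\mathbb E\Lambda\le r(M)+\varepsilon n$ for every $M$.*

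*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$ and $\|f-1\|_2\to0$. Along a subsequence, the empirical eigenvalue distributions of $\check M$ converge vaguely to a symmetric measure $\mu$ of mass at most one. Since $2-r\in C_0(\mathbb R)$,
$$r(M)/n\to2-\int(2-r)\,d\mu .$$
If $\mu=0$, the bound $\mathbb E\Lambda\le\mathbb E|W|^2\le n$ is already a contradiction. So let $\mu\ne0$.

Put $\mathcal R=(z-\check Y)^{-1}$ with $\operatorname{Im}z\ge4$. Lemma 3 with $w=G(z)$ gives $\|\mathbb E\mathcal R-G_w\|\to0$. In particular, $\mathbb E\operatorname{tr}\mathcal R/2n\to G(z)$.

Let $\xi$ be a unit eigenvector of $\check M$ with eigenvalue $b$. Then $\xi^TS\mathcal R\xi=(z-b)\xi^T\mathcal R\xi-1$, so
$$\mathbb E\,\xi^TS\mathcal R\xi=\frac{G(z)}{z-G(z)-b}+o(1)$$
uniformly for bounded $b$. The identity $(z-b)\mathcal R\xi=\xi+\mathcal RS\xi$ shows that the left-hand side is at most $2/|z-b|$ in modulus. Hence the approximation is uniform over all $b$. Averaging over an eigenbasis gives $\mathbb E\operatorname{tr}(S\mathcal R)/2n\to G(z)^2$, and $G^2$ is the Cauchy transform of $2\rho\operatorname{Re}G$.

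The functionals $\varphi\mapsto\mathbb E\operatorname{tr}\varphi(\check Y)/2n$ and $\varphi\mapsto\mathbb E\operatorname{tr}(S\varphi(\check Y))/2n$ have norm at most one on $C_0(\mathbb R)$. Both convergences therefore extend to this space. For odd $g\in C_0(\mathbb R)$, the shrinker $\eta(x)=x-g(x)$ gives
$$\limsup\frac{\mathbb E\Lambda}n\le\limsup\frac{\mathbb E|S-g(\check Y)|^2}{2n}\le1-4\int g\operatorname{Re}G\,\rho\,dx+\int g^2\rho\,dx .$$
Let $g$ tend to the odd function $2\operatorname{Re}G$ in $L^2(\rho)$. By Lemma 6, $\limsup\mathbb E\Lambda/n\le2-\int(2-r)\,d\mu$, which is a contradiction. □

## 4 Direct MISE Estimates

### 4.1 The Estimator

Let $N\ge2$. For each $\ell\ge1$ with $n\le N^2$ we proceed as follows.

1. Put $m'=\lceil\frac12Nn^{-1/8}\rceil$ and $m=N-m'$. Compute the singular value decomposition
$$Y=m^{-1/2}\sum_{j\le m}D_\ell(X_j)=\sum_iy_iu_iv_i^T .$$
2. From the remaining observations compute
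$$t_i=\frac{\sqrt m}{m'}\sum_{j>m}u_i^TD_\ell(X_j)v_i .$$
3. Let $J=\{i:y_i>2+2n^{-1/16}\}$. Put $J^+=\{1,\dots,n\}$ if $\sum_{i\notin J}t_i^2>n^{7/8}$, and $J^+=J$ otherwise.
4. Put $\tilde F_\ell=m^{-1/2}\sum_{i\in J^+}t_iu_iv_i^T$.

The estimator is
$$\tilde f=1+\sum_{\ell\ge1,\ n\le N^2}n\langle\tilde F_\ell,D_\ell\rangle .$$
The exponents are chosen for convenience. Projecting $\tilde f$ in $L^2$ onto the convex set of densities can only decrease its error.

Since $m\ge N/3\ge\sqrt n/3$, Section 3 applies with $M=\sqrt mF_\ell$.

**Lemma 8.** *The loss $\mathcal L=m|\tilde F_\ell-F_\ell|^2$ satisfies $\mathbb E\mathcal L\le Cn$ and*
$$\mathbb E\mathcal L\le\min\{\mathbb E\Lambda_J,\ \mathbb E\Lambda+3n^{7/8}\}+Cn^{-1/4}e(M)+Cn^{-3}.$$

*Proof.* Condition on $X_1,\dots,X_m$ and put $h_i=t_i-d_i$. By (2), each $h_i$ is centered with variance at most $Cn^{-3/8}$. The vector $h$ is a sum of independent centered vectors of length at most $2\sqrt{mn}/m'\le4n^{3/8}$. Rosenthal's inequality in Hilbert space [21] gives, for each $q\ge2$,
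$$(\mathbb E|h|^q)^{1/q}\le C_q\big((\mathbb E|h|^2)^{1/2}+4n^{3/8}\big)\le C_q'n^{3/8}.$$
With $\tau=n^{7/16}$ it follows that $\mathbb P(|h|>\tau/2)\le Cn^{-10}$.

We have
$$\mathcal L=|M|^2-\sum_{i\in J^+}d_i^2+\sum_{i\in J^+}h_i^2\le\Lambda_J+|h|^2 .$$
By (7), $\mathbb E\mathcal L^2\le Cn^2$. This proves the first claim. It also shows that the complement of $\mathcal E\cap\{|h|\le\tau/2\}$ contributes at most $Cn^{-3}$ to $\mathbb E\mathcal L$.

Suppose $|h|\le\tau/2$. If $\sum_{i\notin J}t_i^2>\tau^2$, then $\sum_{i\notin J}d_i^2\ge\tau^2/4\ge|h|^2$. Otherwise $\sum_{i\notin J}d_i^2\le9\tau^2/4$. In both cases
$$\mathcal L\le\min\{\Lambda_J,\Lambda+3\tau^2\}+\sum_{i\in J}h_i^2 .$$
On $\mathcal E$, Weyl's inequality gives $\#J\le\#\{i:a_i>\gamma\}\le2n^{1/8}e(M)$. The last sum therefore contributes at most $Cn^{-1/4}e(M)$. □

### 4.2 Upper Bounds

**Theorem 9.** *For $\varepsilon>0$ and $B\ge1$ there are $C$ and $\delta>0$ such that the following holds for all $N\ge2$ and all densities with $\|f\|_2\le B$.*

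*(i)* $\mathrm{MISE}(\tilde f)\le(1+\varepsilon)\,O_N^{\rm zon}(f)+C/N$.

*(ii)* $\mathrm{MISE}(\tilde f)\le(7+\varepsilon)\,O_N(f)+C/N$.

*(iii) Suppose that $\|f-1\|_2^2\,e(\sqrt NF_\ell)\le\delta n$ for all $\ell\ge\ell_1$. Then, with $C$ depending also on $\ell_1$,*
$$\mathrm{MISE}(\tilde f)\le\frac{1+\varepsilon}N\sum_{\ell\ge1}n\,r(\sqrt NF_\ell)+\frac CN\qquad\text{and}\qquad\mathrm{MISE}(\tilde f)\le\Big(\frac94+\varepsilon\Big)O_N(f)+\frac CN .$$

*The hypothesis of (iii) holds for every $N$ if $\|f-1\|_2^2\le\delta$. It also holds for every $N$ if $\operatorname{rank}F_\ell\le k_\ell$ for a given sequence $k_\ell=o(\ell)$, with $\ell_1$ depending only on $\varepsilon$, $B$ and this sequence.*

*Proof.* We may assume $\varepsilon<1/2$. By Parseval's identity, the MISE is the sum of the terms $(n/m)\mathbb E\mathcal L$ with $n\le N^2$ and the terms $n|F_\ell|^2$ with $n>N^2$.

For $n>N^2$, the inequality $a^2\le a^2/(1+a^2)+a^4$ gives
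$$n|F_\ell|^2\le\frac nNe(\sqrt NF_\ell)+\frac{(n|F_\ell|^2)^2}N .$$
The last terms sum to at most $B^4/N$. Any bounded range of degrees contributes at most $C/N$, by Lemma 8. It remains to treat large $n\le N^2$, for which $m\ge(1-\varepsilon)N$. We bound the minimum in Lemma 8 in three ways.

For (i), suppose first that $|M|^2\le\varepsilon n$. Then $\Lambda_J\le|M|^2\le(1+\varepsilon)\bar e(M)$. Otherwise $\bar e(M)\ge\varepsilon n/2$. With $c=|M|^2/(n+|M|^2)$ we have $\mathbb E\Lambda\le\mathbb E|cY-M|^2\le\bar e(M)$, and $3n^{7/8}\le\varepsilon\bar e(M)$ for large $n$.

For (ii), use Lemma 4 and note that $3+\kappa^2\to7$.

For (iii), take $\delta_1$ from Lemma 5. If $e(M)\le\delta_1n$, that lemma applies. Otherwise the hypothesis gives $\|f-1\|_2^2\le\delta/\delta_1$. Choose $\delta$ so small that Lemma 7 then applies with $\varepsilon\delta_1$ in place of $\varepsilon$. For large $n$ this yields
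$$\mathbb E\Lambda+3n^{7/8}\le r(M)+2\varepsilon\delta_1n\le r(M)+2\varepsilon e(M).$$

In all three cases, replacing $M=\sqrt mF_\ell$ by $\sqrt NF_\ell$ only increases the bounds. We multiply by $n/m$ and sum over $\ell$; the errors $Cn^{-3}$ contribute $C/N$ in total. Lemma 1, (3) and the inequality $e\le\bar e$ now give (i)–(iii) after rescaling $\varepsilon$. The final assertions follow from $e(\sqrt NF_\ell)\le\operatorname{rank}F_\ell\le n$. □

If $f$ is not bandlimited, Lemma 1 shows that $NO_N(f)\to\infty$. For every such $f\in L^2(\mathrm{SO}(3))$ we therefore obtain
$$\limsup_{N\to\infty}\frac{\mathrm{MISE}(\tilde f)}{O^{\rm zon}_N(f)}\le1,\qquad\limsup_{N\to\infty}\frac{\mathrm{MISE}(\tilde f)}{O_N(f)}\le7 .$$
If in addition $\operatorname{rank}F_\ell=o(\ell)$, the second limit superior is at most $9/4$.

### 4.3 The Lower Bound

**Theorem 10.** *Let $c<9/4$, $C>0$ and $\delta>0$. For all sufficiently large $N$ and every estimator $\hat f$ there is a density $f$ with*
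$$\mathrm{MISE}(\hat f)>c\,O_N(f)+C/N,$$
*such that $\|f-1\|_\infty\le\delta$ and $\operatorname{rank}F_\ell\le1$ for all $\ell$.*

*Proof.* Fix $\ell\ge1$. Let $\Pi$ be the law of $M=\sqrt2\,uv^T$, where $u,v$ are independent uniform unit vectors in $\mathbb R^n$. Put
$$f_M=1+nN^{-1/2}\langle M,D_\ell\rangle .$$
For large $N$ these are densities with the two required properties, and $O_N(f_M)\le2n/(3N)$ by Lemma 1. By Parseval's identity, the $\Pi$-average of $\mathrm{MISE}(\hat f)$ is at least $(n/N)\,b_{n,N}$, where $b_{n,N}$ is the Bayes risk for estimating $M$ in squared Frobenius norm. It suffices to prove
$$\liminf_{n\to\infty}\lim_{N\to\infty}b_{n,N}\ge3/2,\tag{9}$$
because we can then fix $n$ so large that $n(3/2-2c/3)/2>C$ and the limit in $N$ is close enough to $3/2$.

Let $L(M)$ be the likelihood ratio with respect to the uniform distribution, and let $\mathbb E_0$ denote expectation under the latter. Then
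$$b_{n,N}=2-\mathbb E_0\frac{|\int ML\,d\Pi|^2}{\int L\,d\Pi}.$$
For fixed $n$, a Taylor expansion gives, uniformly on the support of $\Pi$,
$$\log L(M)=n\langle M,Y\rangle-\tfrac n2|M|^2+o_{\mathbb P}(1),\qquad Y=N^{-1/2}\sum_jD_\ell(X_j).$$
Under the uniform distribution, $Y$ converges in law to a matrix $\Xi$ with independent $\mathcal N(0,1/n)$ entries. The quotient above is at most $2\int L\,d\Pi$, and $\mathbb E_0L^2\le e^{2n}$, so it is uniformly integrable. Hence $b_{n,N}$ converges to the Bayes risk $b_n$ of the model $Y=M+\Xi$.

In this model the posterior mean is equivariant under left and right orthogonal multiplications. A diagonal $Y$ is fixed by conjugation with diagonal sign matrices, so its posterior mean is diagonal. In general the posterior mean thus lies in the span of the $u_iv_i^T$, and
$$b_n\ge2-2\,\mathbb E\sum_i(u_i^Tu)^2(v_i^Tv)^2 .$$
Let $\nu$ be the spectral measure of $\check Y$ at $\xi=(u,v)/\sqrt2$. Its masses at $\pm y_i$ are $(u_i^Tu\pm v_i^Tv)^2/4$, and the larger of the two is at least $|(u_i^Tu)(v_i^Tv)|$. The last sum is therefore at most the $\nu\otimes\nu$-measure of the diagonal in $\mathbb R^2$.

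The matrix $\Xi$ has the covariance of $W$ for $f=1$, so the proof of Lemma 3 applies to it. It gives $\mathbb E\,\xi^T(z-\check Y)^{-1}\xi\to(z-w_0(z)-\sqrt2)^{-1}$ for $\operatorname{Im}z\ge4$. By the Gaussian Poincaré inequality the variance is $O(1/n)$. Thus $\nu\to\nu_{\sqrt2}$ weakly in probability.

The diagonal is closed, and the only atom of $\nu_{\sqrt2}$ has mass $1/2$. By the portmanteau theorem, $\liminf b_n\ge2-2\cdot\frac14$, which is (9). □

## 5 AMISE Estimates

We finally compare $\tilde f$ with the Jackson type kernel on Sobolev balls. A *fibre texture* is a function of the form $x\mapsto\varphi(xh)$ with $h\in\mathbb S^2$. It is invariant under right multiplication by the rotations about $h$. These rotations fix exactly one line in each representation $D_\ell$, so the Fourier matrices of a fibre texture have rank at most one. A sum of $k$ fibre textures has Fourier matrices of rank at most $k$.

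**Theorem 11.** *Fix $s,R>0$ and an integer $k\ge1$. Let $\mathcal F$ be the set of densities with $\|f\|_{2,s}\le R$, and let $\mathcal F_k$ consist of those $f\in\mathcal F$ with $\operatorname{rank}F_\ell\le k$ for all $\ell$. As $N\to\infty$,*
$$\sup_{f\in\mathcal F}\mathrm{MISE}(\tilde f)\le(A_s+o(1))\,R^{\frac6{2s+3}}N^{-\frac{2s}{2s+3}},$$
$$\sup_{f\in\mathcal F_k}\mathrm{MISE}(\tilde f)\le(s+1+o(1))\,R^{\frac2{s+1}}\Big(\frac{2k}{(s+2)N}\Big)^{\frac s{s+1}}.$$
*If $s>1$, there is a $c>0$ such that $\sup_{f\in\mathcal F_1}O_N^{\rm zon}(f)\ge cN^{-2s/(2s+3)}$ for large $N$.*

*Proof.* On $\mathcal F$ we have $\|f\|_2^2\le1+R^2$. The zonal kernel with $\Psi_\ell=(1-(\ell/L)^s)_+I$ gives, as $L\to\infty$,
$$O_N^{\rm zon}(f)\le R^2L^{-2s}+(1+o(1))\frac{8s^2L^3}{3(s+3)(2s+3)N}.$$
Minimizing over $L$ yields (1). The first claim follows from Theorem 9(i), since $\varepsilon$ is arbitrary.

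For all $a,t\ge0$ we have $r(a)\le t^2a^2+2(1-t)_+$. For $t\ge1$ this follows from $r(a)\le a^2$. For $t<1$ it follows from $(ta-1/a)^2\ge0$ if $a>1$, and from $1-t^2\le2(1-t)$ if $a\le1$. Apply this with $t=(\ell/L)^s$ to the at most $k$ nonzero singular values of $\sqrt NF_\ell$. We get
$$\frac1N\sum_{\ell\ge1}n\,r(\sqrt NF_\ell)\le R^2L^{-2s}+(1+o(1))\frac{2ksL^2}{(s+2)N}.$$
The choice $L^{2s+2}=(s+2)NR^2/(2k)$ and Theorem 9(iii) prove the second claim.

For the last claim let $L=\lceil N^{1/(2s+3)}\rceil$. For $L\le\ell<2L$ choose $F_\ell$ of rank one with $|F_\ell|^2=c_0n/N$, and let all other $F_\ell$ with $\ell\ge1$ vanish. Then $\|f\|_{2,s}\le R$ if $c_0$ is small. Moreover $\|f-1\|_\infty\le CL^{5/2}N^{-1/2}\to0$ because $s>1$, so $f\in\mathcal F_1$ for large $N$. Since $\bar e(\sqrt NF_\ell)=nc_0/(1+c_0)$ on this range, Lemma 1 gives $O_N^{\rm zon}(f)\ge cL^3/N$. □

For twice differentiable densities with Fourier matrices of bounded rank, the rate thus improves from $N^{-4/7}$ to $N^{-2/3}$. No zonal kernel attains this rate on $\mathcal F_k$, even if it is chosen with knowledge of $f$. We do not prove a matching minimax lower bound for the constant on $\mathcal F_k$.
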